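# Convergence of a Double Projection Neural Network With Small Gain for Smooth Pseudoconvex Programs Under the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract—** The double projection neural network of Gao and Liao has the correct equilibrium points for a pseudoconvex objective, but its convergence theorem for optimization requires convexity. This paper asks whether the network solves pseudoconvex programs. Its parameter-free version can fail in one variable. However, when the objective is multiplied by a sufficiently small constant gain, the state converges to a Lyapunov stable equilibrium point and the output converges to a global minimizer. The objective is assumed to be pseudoconvex near the feasible set and to have a locally Lipschitz Hessian. The problem is assumed to be solvable, with concave constraint functions that have locally Lipschitz gradients and satisfy the Slater condition. No rank, strict complementarity, uniqueness, or Łojasiewicz condition is needed. The gain threshold depends on a bound for the initial state, and one threshold serves all initial states when the box constraint is bounded. The proof rests on an oscillation estimate for approximate descent curves in a varying metric. Examples show that a small gain does not suffice for general smooth objectives or for strictly pseudomonotone mappings.

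**Index Terms—** Convergence, neural network, pseudoconvex optimization, self-contracted curve, Slater condition, stability.

## I. INTRODUCTION

The subject of this paper is the program

$$\min\{f(u)\mid u\in\mathcal C\},\qquad \mathcal C=\{u\in\Omega\mid g(u)\ge0,\ Du=d\}.\tag{1}$$

Here $\Omega=\{u\in\mathbb R^n\mid l\le u\le h\}$ is a box whose bounds may be infinite, $D$ has full row rank, and $g_1,\dots,g_m$ are concave on $\mathcal D=\{u\mid Du=d\}$. The objective is pseudoconvex [2]. A standard example is the ratio of a nonnegative convex function to a positive concave one.

Gao and Liao [1] designed a network for (1) that has $m+n$ states and projects only onto $\mathcal D$, $\Omega$, and the nonnegative orthant. They showed that its equilibrium points give minimizers when $f$ is pseudoconvex [1, Lemma 4], and that its trajectories converge when $f$ is convex [1, Th. 3]. Do the trajectories also find these minimizers in the pseudoconvex case? The difficulty is that the network follows the gradient of a Lagrangian, and adding even a linear function to $f$ can destroy pseudoconvexity.

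The usual networks for pseudoconvex optimization avoid multipliers. The model of Hu and Wang [3] projects onto the whole feasible set, which for (1) is itself a nonlinear program. The models in [4]–[6] use nonsmooth penalty terms or time-varying parameters. Some of them allow nonsmooth data, which we do not.

One can also regard (1) as a general nonconvex program. The single-loop Lagrangian methods in [7] and [8] add an auxiliary proximal variable. Besides the Slater condition, they assume constant rank and linear independence of the active gradients, respectively. The fixed-penalty method in [9] solves a linear system at each step and obtains convergence of the whole sequence from a Kurdyka–Łojasiewicz assumption. The method in [10] solves inner subproblems and returns an approximate stationary point. These results do not apply to the network in [1]. Moreover, Example 2 shows that no convergence theorem for general smooth objectives can hold for this network under the Slater condition alone.

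The contributions of this paper are as follows.

1. Under the assumptions below and with a small constant gain, the unmodified network is Lyapunov stable and its whole trajectory converges (Theorems 1 and 2). We know of no earlier theorem of this kind for a multiplier network on pseudoconvex programs.
2. If the minimizers are not stationary points of $f$ on $\mathcal D$, the averaged output has objective error and infeasibility $O(1/T)$ (Corollary 1).
3. We bound the oscillation, summed over all scales, of approximate descent curves in a varying metric (Lemma 4).
4. Explicit examples show that the small gain, the pseudoconvexity, and the gradient structure cannot be omitted.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $P_\Omega$ for the projection onto $\Omega$, and $(\cdot)^+$ for the componentwise positive part. The columns of $g'(u)$ are the gradients of the $g_i$. The solution set of (1) is $\mathcal C^*$ and the optimal value is $f^*$. The relation $a\lesssim b$ means $a\le Kb$ for a constant $K$.

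*Definition 1:* The function $f$ is pseudoconvex on a convex set $\mathcal N$ if $(y-u)^T\nabla f(u)\ge0$ implies $f(y)\ge f(u)$ for all $u,y\in\mathcal N$.

Such a function has convex sublevel sets in $\mathcal N$ [2]. Hence

$$f(y)\le f(u)\ \Longrightarrow\ (y-u)^T\nabla f(u)\le0\qquad\forall u,y\in\mathcal N.\tag{2}$$

The following conditions are in force in Sections II and III.

*Assumptions:*

1. $\mathcal C^*$ is nonempty.
2. $g'$ is locally Lipschitz continuous on $\mathcal D$.
3. There is $\hat u\in\mathcal D$ with $g(\hat u)>0$ and $l<\hat u<h$.
4. $f$ has a locally Lipschitz Hessian on $\mathcal D$. It is pseudoconvex on a convex set $\mathcal N\supseteq\mathcal C$ that is open in $\mathcal D$.

Assumptions 1)–3) are the standing assumptions of [1].

Section II recalls the model and derives its basic identities. Section III states the main results, Section IV gives the examples, and Section V concludes. The proofs are in the Appendix.

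## II. NEURAL NETWORK MODEL

Let $P=I-D^T(DD^T)^{-1}D$ and $s=D^T(DD^T)^{-1}d$, with $P=I$ and $s=0$ if there are no equality constraints. Let $F=P\nabla f$ and $z=(x,\lambda)\in\mathbb R^{n+m}$. After a rescaling of time, model (10)–(11) of [1] for a gradient mapping reads as follows.

*State Equation:*

$$\dot x=2[P_\Omega(w)-u],\qquad\dot\lambda=\tilde\lambda-\lambda\tag{3}$$

*Output Equation:*

$$u=Px+s\tag{4}$$

where $\tilde\lambda=[\lambda-g(u)]^+$ and $w=2u-x-\alpha F(u)+Pg'(u)\tilde\lambda$.

We call $\alpha>0$ the *gain*. The parameter-free model (15)–(16) of [1] is the case $\alpha=1$. The right-hand side of (3) is locally Lipschitz, and we use $\dot z$ also for its value at a state $z$.

Collect the functions $u_i-l_i$ and $h_i-u_i$ of the finite bounds in a vector $b(u)$, and let $B$ be the matrix of their gradients. Put $c(u)=(g(u),b(u))$ and $A(u)=P[g'(u),B]$, with columns $a_j(u)$. Fix $\varepsilon_0>0$ such that $c_j(\hat u)\ge\varepsilon_0$ for all $j$. To each state we attach

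$$v=x-u,\qquad\nu=[-b(w)]^+,\qquad\mu=(\tilde\lambda,\nu),\qquad\sigma=c(u)+(\dot\lambda,\tfrac12B^T\dot x).\tag{5}$$

*Lemma 1:* The following statements hold.

1) At every state,

$$\mu\ge0,\qquad\sigma\ge0,\qquad\mu^T\sigma=0,\tag{6}$$

$$\tfrac12\dot u=A(u)\mu-\alpha F(u),\qquad v+\tfrac12\dot v=(I-P)B\nu,\tag{7}$$

$$(\varepsilon_0-\|\dot z\|)\|\mu\|_1\le(\hat u-u)^T[\alpha F(u)+\tfrac12\dot u].\tag{8}$$

2) The outputs of the equilibrium points are exactly the points of $\mathcal C^*$.

3) For $u^*\in\mathcal C^*$, define

$$U(z)=\alpha f(u)+\tfrac12(\|x-u^*\|^2+\|\lambda\|^2+\|\tilde\lambda\|^2),$$

$$\Delta=\sum_j\mu_j[c_j(u)+a_j(u)^T(u^*-u)].$$

Then each term of $\Delta$ is nonnegative, and

$$\dot U=-\tfrac12\|\dot x\|^2-\|\dot\lambda\|^2-2\Delta-2\alpha(u-u^*)^TF(u).\tag{9}$$

*Proof:* See the Appendix.

The set $\mathcal C^*$ is closed and convex. Fix a point $u^\circ$ in its relative interior, and let $\mathcal A_0=\{j\mid c_j(u^\circ)=0\}$.

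*Lemma 2:* Either $F=0$ on $\mathcal C^*$, or there is a unit vector $e=Pe$ with the following properties.

1) For every $u^*\in\mathcal C^*$, the vector $F(u^*)$ is a positive multiple of $e$, and $e^T(u^*-u^\circ)=0$.

2) For $u^*\in\mathcal C^*$ and $j\in\mathcal A_0$, we have $c_j(u^*)=0$ and $a_j(u^*)=a_j(u^\circ)$.

3) The set

$$\mathcal M=\{\eta\ge0\mid A(u^\circ)\eta=e,\ \eta_j=0\text{ for }j\notin\mathcal A_0\}\tag{10}$$

is a nonempty compact polyhedron.

*Proof:* See the Appendix.

*Remark 1:* At an infeasible output, the last term of (9) can be positive and of first order in the constraint violation. For convex $f$, it is offset by adding a fixed linear function of $z$ to $U$. For pseudoconvex $f$, the required coefficient depends on $u$. This leaves a line integral along the output trajectory, which can accumulate when the trajectory makes loops. The main task is to bound that integral.

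## III. STABILITY ANALYSIS

We first prove an estimate for curves and then apply it to the network.

### A. Oscillation of Approximate Descent Curves

Let $X$ be a Lipschitz curve on a compact interval $J$. Let $N(X,r)$ be the largest number of subintervals $[t_i,t_i']$ with disjoint interiors such that $\|X(t_i')-X(t_i)\|\ge r$. Define

$$S(X)=S_J(X)=\int_0^\infty rN(X,r)\,dr.\tag{11}$$

*Lemma 3:* Let $X$ and $Y$ be Lipschitz curves on $J=[t_0,t_1]$.

1) $S(X+Y)\le4S(X)+4S(Y)$. If $\|Y(t)-Y(t')\|\le K\|X(t)-X(t')\|$ for all $t,t'$, then $S(Y)\le K^2S(X)$.

2) $S(X)\le16\int_J\|X\|\|\dot X\|\,dt<\infty$.

3) For a partition of $J$ into finitely many intervals $J_i$,

$$\sum_iS_{J_i}(X)\le S_J(X)\le\sum_iS_{J_i}(X)+4\sum_i\max_{J_i}\|X\|^2.$$

4) With an absolute constant,

$$\Big|\int_J[X-X(t_0)]^T\dot Y\,dt\Big|\lesssim\sqrt{S(X)S(Y)}.$$

*Proof:* See the Appendix.

Statement 4) is an inequality of Young type [11]. Its proof by polygonal approximation follows the same idea as the truncated variation estimates in [12].

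*Lemma 4:* Let $\xi:J\to\mathbb R^n$ be Lipschitz, and let $G$ be a Lipschitz curve of symmetric matrices with $I/2\preceq G\preceq I$. Let $\ell:J\to\mathbb R$ be continuous and let $\varepsilon\ge0$ be integrable. Suppose that, for almost every $t$,

$$[\xi(t)-\xi(t')]^TG(t)\dot\xi(t)\le\varepsilon(t)\quad\text{whenever }\ell(t')\le\ell(t).\tag{12}$$

Then, with a constant depending only on $n$,

$$S(\xi)\lesssim\int_J\varepsilon\,dt+[\operatorname{diam}\xi(J)]^2[1+S(G)].\tag{13}$$

*Proof:* See the Appendix.

*Remark 2:* If $G=I$, $\varepsilon=0$, and $\ell$ is strictly decreasing, then (12) says that $\xi$ is self-contracted. Bounded self-contracted curves have finite length [13], [14]. An induction on the dimension was used in [15] to extend this fact to other norms. We also use such an induction. In Lemma 4 the level $\ell$ may rise and fall, the metric may vary, and an error in the squared distance is allowed. Such an error permits arbitrarily long curves, so we estimate $S$ in place of the length.

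### B. Pseudoconvex Programs

*Theorem 1:* Let $\mathcal X\subseteq\mathcal C^*$ be compact. There are $\alpha_1,\delta\in(0,1]$ and $K_1\ge1$ with the following property. If $0<\alpha\le\alpha_1$, $z^*$ is an equilibrium point with output in $\mathcal X$, and $\|z(0)-z^*\|<\delta/K_1$, then

$$\|z(t)-z^*\|\le K_1\|z(0)-z^*\|\quad\forall t\ge0,\qquad\int_0^\infty\|\dot z\|^2dt<\infty.$$

In particular, $z^*$ is stable in the sense of Lyapunov.

*Proof:* See the Appendix.

The radius $\delta/K_1$ does not shrink as $\alpha\to0$. This makes the next result possible.

*Theorem 2:* For every bounded set $\mathcal Z\subset\mathbb R^{n+m}$ there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and $z(0)\in\mathcal Z$, the state of (3)–(4) converges to a Lyapunov stable equilibrium point and the output converges to a global minimizer of (1). If $\Omega$ is bounded, then one $\alpha_0$ serves all $z(0)\in\mathbb R^{n+m}$.

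*Proof:* See the Appendix.

*Corollary 1:* Suppose that $F\ne0$ on $\mathcal C^*$. For each trajectory covered by Theorem 2, the average $u_T=T^{-1}\int_0^Tu\,dt$ satisfies

$$|f(u_T)-f^*|+\operatorname{dist}(u_T,\mathcal C)=O(1/T)\qquad(T\to\infty).$$

*Proof:* See the Appendix.

*Remark 3:* The minimizer and its multiplier may both be nonunique. The active gradients may change rank, active constraints may have only zero multipliers, and $f$ may be arbitrarily flat along the boundary of $\mathcal C$. No state is added to the network, since choosing $\alpha$ amounts to applying the parameter-free model to $\alpha f$.

## IV. ILLUSTRATIVE EXAMPLES

The three examples are verified by direct calculation. The first shows that the gain must be restricted.

*Example 1:* Let $\Omega=\mathcal D=\mathbb R$, $g(u)=u$, and $f(u)=u-u^2+u^3$. Since $f'>0$, the function $f$ is pseudoconvex, and Assumptions 1)–4) hold. The only equilibrium point is $(0,\alpha)$. The Jacobian matrix there is

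$$\begin{pmatrix}4\alpha-2&2\\-1&0\end{pmatrix}.$$

For $\alpha>1/2$, both eigenvalues have positive real parts, so no nonconstant state trajectory converges. In particular, [1, Th. 3] does not extend to pseudoconvex objectives.

The next example shows that a small gain does not suffice without pseudoconvexity.

*Example 2:* Let $\Omega=[-1,1]^4$, $\mathcal D=\mathbb R^4$, and $y=(u_1,u_2)^T$. For $j=1,2,3$, let $e_j=\sqrt{2/3}\,(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)^T$, so that $\sum e_j=0$ and $\sum e_je_j^T=I$. Define

$$H(u)=u_4-u_3^2-\|y\|^2,\qquad g_j=H+u_3e_j^Ty,\qquad f=H-\tfrac12\|y\|^2-\tfrac1{64}u_3^4.$$

The $g_j$ are concave, and Assumptions 1)–3) hold with $\hat u=(0,0,0,1/2)^T$. For any $\alpha\in(0,1/2]$, set

$$y=\frac\alpha4\begin{pmatrix}\cos\sqrt{2\alpha}\,t\\ \sin\sqrt{2\alpha}\,t\end{pmatrix},\qquad u_3=\sqrt\alpha,\qquad u_4=\alpha+\frac{\alpha^2}{16},\qquad\lambda_j=\frac\alpha3+\frac{e_j^T\dot y}{2\sqrt\alpha}.$$

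Then $H=0$ and $\lambda_j-g_j=\alpha/3+e_j^Tr$, where $r=\dot y/(2\sqrt\alpha)-\sqrt\alpha\,y$ has norm at most $\alpha/4$. Thus $\tilde\lambda=\lambda-g$, and $\dot\lambda=-g=\tilde\lambda-\lambda$.

The terms containing $\nabla H$ cancel in $g'\tilde\lambda-\alpha\nabla f$. What remains is

$$\big(\sqrt\alpha\,r+\alpha y,\ \ y^Tr+\alpha u_3^3/16,\ \ 0\big)=(\dot y/2,\,0,\,0).$$

Hence $w=u+\dot u/2$, which lies in $\Omega$, and (3) holds. The network therefore has a nonconstant periodic output for every gain $\alpha\le1/2$.

The last example shows that the theorems do not extend to variational inequalities with strictly pseudomonotone mappings.

*Example 3:* Let $\Omega=\mathcal D=\mathbb R^3$ and $g(u)=u_1$. Replace $F$ in (3) by

$$\Phi(u)=\exp(u_2-u_3)\big[(1-u_2,\ u_1-u_3,\ u_2)^T+\|u\|^2u\big].$$

The mapping in brackets is strictly monotone, so its positive multiple $\Phi$ is strictly pseudomonotone. The variational inequality has the unique solution $u=0$, with $\lambda=\alpha$. With $a=2\alpha$, the characteristic polynomial of the linearization is

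$$(\varsigma^2+2\varsigma+2)(\varsigma^2+a^2)-a^3\varsigma.$$

Its third Hurwitz determinant is $-a^3(4-2a^2+a^3)$, which is negative for all $a>0$. This determinant would be nonnegative if all roots lay in the closed left half-plane. Thus the equilibrium point is unstable for every gain.

## V. CONCLUSION

With a sufficiently small constant gain, the double projection network solves pseudoconvex programs satisfying Assumptions 1)–4). The Slater condition is the only constraint qualification needed. The proof bounds the possible increase of the energy function by the oscillation of the output, and bounds that oscillation by the dissipated energy.

The threshold $\alpha_0$ is not given in closed form. We have not determined whether a locally Lipschitz gradient of $f$ would suffice, or whether $\alpha_0$ can be independent of the initial state when $\Omega$ is unbounded.

## APPENDIX

### Proof of Lemma 1

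1) We have $P_\Omega(w)=w+B\nu$ and $\sigma=(g(u)+\tilde\lambda-\lambda,\ b(P_\Omega(w)))$. This gives (6). Moreover,

$$\tfrac12\dot x=-v-\alpha F(u)+Pg'(u)\tilde\lambda+B\nu.\tag{14}$$

Since $Pv=0$, applying $P$ and $I-P$ gives (7). By (5) and (6), $\mu^Tc(u)\le\|\mu\|_1\|\dot z\|$. Concavity gives $(\hat u-u)^TA(u)\mu\ge\mu^T[c(\hat u)-c(u)]$, and (8) follows.

2) At an equilibrium point, (5)–(7) are the KKT conditions for $\alpha f$. Thus $(y-u)^TF(u)\ge0$ for all $y\in\mathcal C$, and $u\in\mathcal C^*$ by pseudoconvexity. Conversely, Assumption 3) gives each $u^*\in\mathcal C^*$ a KKT multiplier $(\lambda^*,\nu^*)$ for $\alpha f$. At the state $(u^*+(I-P)B\nu^*,\lambda^*)$ we have $\tilde\lambda=\lambda^*$ and $w=u^*-B\nu^*$, so $P_\Omega(w)=u^*$.

3) Each bracket in $\Delta$ is at least $c_j(u^*)\ge0$. By (14),

$$\begin{aligned}\dot U&=[\alpha F-Pg'\tilde\lambda+v+u-u^*]^T\dot x+(\lambda+\tilde\lambda)^T\dot\lambda\\&=-\tfrac12\|\dot x\|^2-\|\dot\lambda\|^2+2\mu^T[\sigma-c(u)]+(u-u^*)^T\dot u.\end{aligned}$$

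Now use (6) and (7). ∎

### Proof of Lemma 2

If $F$ vanishes at one point of $\mathcal C^*$, then $f\ge f^*$ on $\mathcal N$, so $F$ vanishes on all of $\mathcal C^*$. Otherwise, let $e=F(u^\circ)/\|F(u^\circ)\|$.

1) The function $f$ is constant on the segment from $u^\circ$ to $u^*$, so $e^T(u^*-u^\circ)=0$. By pseudoconvexity, $u^*$ minimizes $f$ on $\{u\in\mathcal N\mid e^T(u-u^\circ)\ge0\}$. Hence the nonzero vector $F(u^*)$ is a positive multiple of $e$.

2) The concave function $c_j$ is nonnegative on $\mathcal C^*$ and vanishes at a relative interior point. It therefore vanishes on $\mathcal C^*$, and $a_j(u^\circ)^T(u^*-u^\circ)=0$. Thus $c_j(y)\le a_j(u^\circ)^T(y-u^*)$ on $\mathcal D$, with equality at $u^*$. This gives $a_j(u^*)=a_j(u^\circ)$.

3) The KKT conditions at $u^\circ$ show that $\mathcal M\ne\emptyset$. For $\eta\in\mathcal M$, concavity gives $\varepsilon_0\|\eta\|_1\le e^T(\hat u-u^\circ)$. ∎

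### Proof of Lemma 3

1) Use $N(X+Y,r)\le N(X,r/2)+N(Y,r/2)$ and $N(Y,r)\le N(X,r/K)$, respectively.

2) An interval counted by $N(X,r)$ has an endpoint at which $\|X\|\ge r/2$. The corresponding arc thus has length at least $r/4$ in the region $\|X\|\ge r/4$. Hence

$$rN(X,r)\le4\int_{\{\|X\|\ge r/4\}}\|\dot X\|\,dt.$$

Integrate in $r$.

3) The first inequality is immediate. For the second, consider a counted interval that lies in no single $J_i$. Assign it to a $J_i$ that overlaps it and contains one of its endpoints with $\|X\|\ge r/2$. Each $J_i$ receives at most two intervals, and none if $r>2\max_{J_i}\|X\|$. Integrate in $r$.

4) We may assume that $X(t_0)=0$ and that $Z=(X,Y)$ is nonconstant. Let $r_k=2^{-k}\operatorname{diam}Z(J)$. Starting at $t_0$, place a vertex whenever $Z$ first reaches distance $r_k$ from the previous vertex, and place a last vertex at $t_1$.

The interpolating polygon $Z_k=(X_k,Y_k)$ stays within $2r_k$ of $Z$. Its length is at most $2r_kN(Z,r_k)$, and also at most the length of $Z$. Let $I_k=\int X_k^TdY_k$. Integration by parts gives

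$$I_k-I_{k+1}=\int(X_k-X_{k+1})^TdY_k-\int(Y_k-Y_{k+1})^TdX_{k+1}.$$

Thus $|I_k-I_{k+1}|\lesssim r_k^2N(Z,r_{k+1})$. Also $|I_0|\lesssim r_0^2N(Z,r_0)$. The same identity with $Z$ in place of $Z_{k+1}$ shows that $I_k\to\int X^TdY$. Since $N$ is nonincreasing in $r$,

$$\Big|\int X^TdY\Big|\lesssim\sum_kr_k^2N(Z,r_k)\lesssim S(Z)\lesssim S(X)+S(Y).$$

Replace $(X,Y)$ by $(aX,Y/a)$ and optimize over $a>0$. ∎

### Proof of Lemma 4

We use induction on $n$, the case $n=0$ being trivial. We may assume that $\xi$ is nonconstant. Translate $\xi$ so that it vanishes at a minimizer of $\ell$. Then $\xi^TG\dot\xi\le\varepsilon$ almost everywhere.

Fix $0<r_0\le\operatorname{diam}\xi(J)$ and put $\varrho=\max\{\|\xi\|,r_0\}$. Cut $J$ into consecutive intervals $J_i=[t_i,t_{i+1}]$, $i=0,1,\dots$, as follows. With $R_i=\varrho(t_i)$, stop when $\varrho$ first equals $4R_i$ or $R_i/4$, or when $J$ ends. There are finitely many intervals because $\xi$ is Lipschitz. Write

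$$S_i=S_{J_i},\qquad\varepsilon_i=\int_{J_i}(\varepsilon+r_0\|\dot\xi\|)\,dt,\qquad T_i=R_i\sqrt{S_i(\xi)S_i(G)}.$$

Let $\|y\|\le4R_i$. Applying Lemma 3.4) to the matrix curves $G$ and $(\xi-y)(\xi-y)^T$ gives

$$2\int_{J_i}(\xi-y)^TG\dot\xi\,dt=\Big[(\xi-y)^TG(t_i)(\xi-y)\Big]_{t_i}^{t_{i+1}}+O(T_i).\tag{15}$$

*Step 1: One interval.* We claim that

$$S_i(\xi)\lesssim\varepsilon_i+R_i^2[1+S_i(G)].\tag{16}$$

If $R_i\le4r_0$, this follows from Lemma 3.2). Otherwise $R_i/4\le\|\xi\|\le4R_i$ on $J_i$.

Let $y$ be the value of $\xi$ at a minimizer of $\ell$ on $J_i$. Both $\xi^TG\dot\xi$ and $(\xi-y)^TG\dot\xi$ are at most $\varepsilon$ on $J_i$. Any number $a\le\varepsilon$ satisfies $|a|\le2\varepsilon-a$. Therefore (15) bounds the integrals of the absolute values of both functions. Taking their difference, we obtain

$$\int_{J_i}|y^TG\dot\xi|\,dt\lesssim W_i:=\varepsilon_i+R_i^2+T_i.$$

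Choose orthonormal coordinates $\xi=(\xi_1,\xi_\perp)$ with the first axis along $y$. Define

$$\pi=G_{\perp1}/G_{11},\qquad H=G_{\perp\perp}-G_{11}\pi\pi^T,\qquad\chi=\dot\xi_1+\pi^T\dot\xi_\perp.$$

Since $y^TG\dot\xi=\|y\|G_{11}\chi$, we have $R_i\int_{J_i}|\chi|\,dt\lesssim W_i$. The Schur complement $H$ satisfies $I/2\preceq H\preceq I$. Both $H$ and $\pi$ are Lipschitz functions of $G$, and $\|\pi\|\le2$.

For every vector $y'$,

$$y'^TG\dot\xi=y_\perp'^TH\dot\xi_\perp+(Gy')_1\chi.$$

Thus $\xi_\perp$ satisfies (12) on $J_i$ with metric $H$, the same $\ell$, and error $\varepsilon+8R_i|\chi|$. By the induction hypothesis,

$$S_i(\xi_\perp)\lesssim W_i+R_i^2S_i(G).$$

It remains to estimate $\xi_1$. On a subinterval $[t,t']$ of $J_i$,

$$\xi_1(t')-\xi_1(t)=-\pi(t)^T[\xi_\perp(t')-\xi_\perp(t)]+\int_t^{t'}\chi-\int_t^{t'}[\pi-\pi(t)]^T\dot\xi_\perp.$$

By Lemma 3 and the Cauchy–Schwarz inequality, the absolute values of the last two terms sum to $O(W_i/R_i)$ over any family of nonoverlapping subintervals. Hence

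$$N(\xi_1,r)\le N(\xi_\perp,r/4)+O\big(W_i/(R_ir)\big)$$

on $J_i$. The left side vanishes for $r>8R_i$, so $S_i(\xi_1)\lesssim S_i(\xi_\perp)+W_i$.

We conclude that $S_i(\xi)\lesssim\varepsilon_i+R_i^2[1+S_i(G)]+T_i$. For every $a>0$,

$$T_i\le aS_i(\xi)+R_i^2S_i(G)/a.\tag{17}$$

Since $S_i(\xi)$ is finite, a small $a$ gives (16).

*Step 2: Summation.* Suppose that $R_{i+1}=4R_i$. Then (15) with $y=0$ gives $7R_i^2\le2\varepsilon_i+O(T_i)$. Combining this with (16) and (17) for a small $a$, we get

$$R_i^2\lesssim\varepsilon_i+R_i^2S_i(G).$$

For every other $i$ except the last, $R_{i+1}^2=R_i^2/16$. Consequently,

$$\sum_iR_i^2\lesssim R_0^2+\sum_i[\varepsilon_i+R_i^2S_i(G)].$$

All $R_i$ are at most $\operatorname{diam}\xi(J)$. By (16) and Lemma 3.3),

$$S(\xi)\lesssim\int_J(\varepsilon+r_0\|\dot\xi\|)\,dt+[\operatorname{diam}\xi(J)]^2[1+S(G)].$$

Let $r_0\to0$. ∎

### Proof of Theorem 1

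Let $z^*$ have output $u^*\in\mathcal X$ and multiplier $\mu^*=\mu(z^*)$. Consider a piece of trajectory on $J=[0,T]$ with

$$R:=\max_J\|z-z^*\|\le\delta.$$

All constants below, including the positive constants $\gamma$ and $K$, depend only on the problem data and $\mathcal X$. They do not depend on $\alpha$, $\delta$, $z^*$, or $T$. We reduce $\alpha_1$ and $\delta$ finitely many times.

By (8), $\|\mu^*\|\lesssim\alpha$. The quantities $\dot z$, $\mu$, and $\sigma$ are Lipschitz in $z$ near $z^*$. Hence $\|\dot z\|\lesssim R$ and $\|\mu\|+\Delta\lesssim1$.

For a vector $\eta=(\eta_g,\eta_b)$ partitioned like $\mu$, define

$$L_\eta(z)=\eta_g^T\lambda+\tfrac12\eta_b^Tb(x).$$

By (5), $\dot L_\eta=\eta^T[\sigma-c(u)]$.

Let $V=U-2L_{\mu^*}$. Up to a constant, this is the energy function (30) of [1] for $\alpha f$. Its gradient is locally Lipschitz and vanishes at $z^*$ by (14). The function $V-\alpha f(u)$ is strongly convex with modulus one, because $\|\tilde\lambda\|^2$ is convex in $z$. Thus, for small $\alpha_1$,

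$$\|z-z^*\|^2\lesssim V(z)-V(z^*)\lesssim\|z-z^*\|^2.\tag{18}$$

Suppose first that $F=0$ on $\mathcal C^*$. Then $\mu^*=0$ by (8), and $f\ge f^*$ on $\mathcal N$. By (2) and (9), $\dot V\le-\|\dot z\|^2/2$, and the theorem follows from (18). From now on we assume the second alternative of Lemma 2.

*Step 1: The objective near $u^*$.* Define

$$\tau(u)=e^T(u-u^*),\qquad\bar u=u-\tau(u)e,\qquad\varphi(u)=f(\bar u)-f^*,$$

$$\theta(u)=e^TF(u),\qquad q(u)=P\nabla^2f(u)e.$$

Write $\bar\theta=\theta(\bar u)$ and $\theta^*=\theta(u^*)$. Gradients are taken within $\mathcal D$, so $\nabla\theta=q$ and $\nabla\varphi(u)=(I-ee^T)F(\bar u)$. On a fixed neighborhood of $\mathcal X$ contained in $\mathcal N$, the mapping $q$ is Lipschitz and $0<\theta_-\le\theta\le\theta_+$. Taylor's formula gives

$$F(u)=\bar\theta e+\nabla\varphi(u)+\tau q(u)+O(\tau^2).\tag{19}$$

Pseudoconvexity at $u^*$ gives $\varphi\ge0$ near $u^*$. For $u$ and $y$ near $u^*$, the point

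$$y'=\bar y+[\varphi(u)/\theta_+-\varphi(y)/\theta_-]e$$

satisfies $f(y')\le f^*+\varphi(u)=f(\bar u)$. By (2), $(y'-\bar u)^TF(\bar u)\le0$. It follows that

$$(y-u)^T\nabla\varphi(u)\le K\varphi(y)-\gamma\varphi(u).\tag{20}$$

We also have

$$\|\nabla\varphi(u)\|^2\lesssim\varphi(u),\qquad\sum_j\mu_j\|a_j(u)-a_j(u^*)\|\lesssim\sqrt\Delta.\tag{21}$$

Indeed, a short gradient step shows that a nonnegative function with Lipschitz gradient bounds a fixed multiple of the squared norm of its gradient. Apply this to $\varphi$ at $u$. For the second inequality, apply it to $y\mapsto c_j(u)+a_j(u)^T(y-u)-c_j(y)$ at $u^*$, and use the Cauchy–Schwarz inequality.

*Step 2: The multipliers.* Let $\mathcal A_+\subseteq\mathcal A_0$ be the union of the supports of the elements of $\mathcal M$. Fix $\eta^\circ\in\mathcal M$ with support $\mathcal A_+$. For $j\in\mathcal A_+$, put

$$\beta_j(u)=a_j(u^*)^T(u-u^*)-c_j(u)\ge0,$$

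and put $\beta_j=0$ for all other $j$. Define

$$\kappa=\sum_{j\in\mathcal A_+}(\beta_j+\sigma_j),\qquad E_0=\|\dot z\|^2+\Delta+\alpha\varphi(u),\qquad E=E_0+\alpha\kappa.$$

These functions vanish at $z^*$, and $\kappa\lesssim R$ and $E\lesssim1$.

For every $\eta$ in the affine hull of $\mathcal M$, Lemma 2.2) gives

$$\tau=\eta^T[c(u)+\beta(u)]=\eta^T(\beta+\sigma)-\dot L_\eta.\tag{22}$$

In particular, $|\tau|\lesssim\|\dot z\|+\kappa$. Hence (7), (19), and (21) yield

$$\|A(u)\mu-\alpha\bar\theta e\|\lesssim\sqrt{E_0}+\alpha\kappa.$$

By concavity and $e^T(u^\circ-u^*)=0$,

$$\sum_{j\notin\mathcal A_0}\mu_j\lesssim\mu^Tc(u^\circ)\le\Delta+(u^\circ-u^*)^T[A(u)\mu-\alpha\bar\theta e]\lesssim\sqrt{E_0}+\alpha\kappa.$$

Together with (21) and Lemma 2.2), this gives the same bound for $\|A(u^\circ)\mu-\alpha\bar\theta e\|$.

Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a constant times the residual of its defining system. The constant depends only on the coefficient matrix. Applied to $\alpha\bar\theta\mathcal M$, it provides $\hat\mu$ with

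$$\hat\mu\in\alpha\bar\theta\mathcal M,\qquad\|\mu-\hat\mu\|\lesssim\sqrt{E_0}+\alpha\kappa\lesssim\sqrt E.\tag{23}$$

Taking $z=z^*$ shows that $\eta^*:=\mu^*/(\alpha\theta^*)$ belongs to $\mathcal M$.

Next consider the positive semidefinite form

$$Q(\eta,\eta')=\eta_g^T\eta_g'+\tfrac12\eta_b^TB^T(I-P)B\eta_b'.$$

Let $\eta^\dagger$ minimize $Q(\eta,\eta)$ on the affine hull of $\mathcal M$, with minimum value $k\ge0$. The optimality condition gives $Q(\eta^\dagger,\eta)=k$ for every $\eta\in\mathcal M$.

We have $\lambda=\tilde\lambda-\dot\lambda$ and $b(x)=b(u)+B^Tv$. Moreover, $|c_j(u)|\le\kappa+\|\dot z\|$ for $j\in\mathcal A_+$. Thus (7) gives

$$L_{\eta^\dagger}(z)=Q(\eta^\dagger,\mu)+O(\|\dot z\|+\kappa).$$

Since $Q(\eta^\dagger,\hat\mu)=\alpha k\bar\theta$ and $\bar\theta=\theta(u)+O(|\tau|)$, the function $\omega=L_{\eta^\dagger}(z)-\alpha k\theta(u)$ satisfies

$$|\omega|\lesssim\sqrt{E_0}+\kappa,\qquad|\omega|\lesssim R,\qquad|\dot\omega|\lesssim\|\dot z\|.\tag{24}$$

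The last two bounds hold because $\omega$ is Lipschitz in $z$ and vanishes at $z^*$. Now (22) with $\eta=\eta^\dagger$ becomes

$$\tau=-\alpha k\,q^T\dot u-\dot\omega+O(\kappa).\tag{25}$$

*Step 3: Oscillation of the output.* Set

$$Y=\alpha\bar\theta e+\alpha\nabla\varphi(u)-A(u)\mu,\qquad G=I-2\alpha^2k\,qq^T,$$

$$\zeta=2\alpha\omega G^{-1}q,\qquad\xi=u-\zeta.$$

For small $\alpha_1$ we have $I/2\preceq G\preceq I$. By (7) and (19),

$$\dot u=-2Y-2\alpha\tau q+O(\alpha\tau^2).$$

Substituting (25) gives $G\dot u-2\alpha\dot\omega q=-2Y+O(E)$. The mapping $G^{-1}q$ is Lipschitz in $u$, and $\alpha|\omega|\|\dot u\|\lesssim E$ by (24). Therefore, almost everywhere,

$$G\dot\xi=-2Y+O(E),\qquad\|\zeta\|+\|\dot\zeta\|+\|\dot\xi\|\lesssim\sqrt E.\tag{26}$$

Take two times $t,t'\in J$. In the next three displays, primes mark values at $t'$. Concavity, (20), and the first equality in (22) give

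$$\begin{aligned}(u'-u)^TY&\le\alpha\bar\theta(\tau'-\tau)-\mu^T[c(u')-c(u)]+K\alpha\varphi(u')\\&=(\hat\mu-\mu)^T[c(u')-c(u)]+\hat\mu^T(\beta'-\beta)+K\alpha\varphi(u').\end{aligned}$$

By (5), $c(u)=\sigma+O(\|\dot z\|)$. By (6), $(\hat\mu-\mu)^T(\sigma'-\sigma)\le\hat\mu^T\sigma'$. The vector $\hat\mu$ is supported in $\mathcal A_+$ and has norm $O(\alpha)$. Using (23), we obtain

$$(u'-u)^TY\le\hat\mu^T(\sigma'+\beta')+K\alpha\varphi(u')+K\sqrt E(\sqrt E+\sqrt{E'})\lesssim E+E'.$$

Together with (26), this shows that

$$(\xi-\xi')^TG\dot\xi\le K(E+E').$$

Thus Lemma 4 applies with $\ell=E$ and $\varepsilon=2KE$. By (24), $\operatorname{diam}\xi(J)\lesssim R$. By Lemma 3 and (26), $S(G)\lesssim S(u)$ and $S(\zeta)\lesssim\int_JE\,dt$. Hence

$$S(u)\lesssim S(\xi)+S(\zeta)\lesssim\int_JE\,dt+R^2+R^2S(u).$$

Since $S(u)$ is finite, for small $\delta$ we get

$$S(u)\lesssim R^2+\int_JE\,dt.\tag{27}$$

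*Step 4: The energy estimate.* Let $\Theta(u)=\theta(u)-\theta^*+(u-u^*)^Tq(u)$. This function is Lipschitz, and $|\Theta|\lesssim R$. By (19), by (20) with $y=u^*$, and by $\bar\theta=\theta+O(|\tau|)$,

$$(u-u^*)^TF(u)\ge\theta^*\tau+\Theta\tau+\gamma\varphi(u)-K\tau^2.$$

Insert this into (9). For $\eta\in\mathcal M$, use (22) in the term $\theta^*\tau$, and use (25) in the term $\Theta\tau$. Since $\tau^2\lesssim E_0+R\kappa$, the function $V_\eta=U-2\alpha\theta^*L_\eta$ satisfies

$$\dot V_\eta\le-\gamma E_0-2\alpha\theta^*\eta^T(\beta+\sigma)+2\alpha\Theta\dot\omega+2\alpha^2k\Theta\dot\theta+K(\alpha E_0+RE).$$

We estimate the two terms containing $\Theta$. Integration by parts and (24) give

$$\alpha\Big|\int_J\Theta\dot\omega\,dt\Big|\lesssim\alpha R^2+\alpha\int_J\|\dot z\||\omega|\,dt\lesssim\alpha R^2+\int_J(\alpha E_0+RE)\,dt.$$

For the other term, write $\Theta=2(\theta-\theta^*)+\psi$, where

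$$\psi(u)=(u-u^*)^Tq(u)-\theta(u)+\theta^*.$$

Since $q=\nabla\theta$ is Lipschitz, $\psi$ has Lipschitz constant $O(R)$ on the ball $\|u-u^*\|\le R$. Also $\psi(u^*)=0$. Lemma 3 and (27) now give

$$\Big|\int_J\Theta\dot\theta\,dt\Big|\lesssim R^2+R\,S(u)\lesssim R^2+R\int_JE\,dt.$$

After reducing $\alpha_1$ to absorb the terms $\alpha E_0$, we have, for every $\eta\in\mathcal M$,

$$V_\eta(z(T))-V_\eta(z(0))+\gamma\int_J[E_0+\alpha\eta^T(\beta+\sigma)]\,dt\le K\Big(\alpha R^2+R\int_JE\,dt\Big).\tag{28}$$

First take $\eta=\eta^\circ$. The integrand on the left is then at least a fixed multiple of $E$. The function $V_{\eta^\circ}$ differs from $V=V_{\eta^*}$ by an affine function with slope $O(\alpha)$. By (18), it varies by $O(R^2+\alpha R)$ on $J$. For small $\delta$, therefore,

$$\int_JE\,dt\lesssim R^2+\alpha R.\tag{29}$$

Next take $\eta=\eta^*$. From (18), (28), and (29),

$$\|z(T)-z^*\|^2\lesssim\|z(0)-z^*\|^2+(\alpha+R)R^2.$$

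Apply this with $T$ replaced by a time at which the maximum $R$ is attained. For small $\alpha_1$ and $\delta$, it yields $R\le K_1\|z(0)-z^*\|$.

Thus a trajectory with $\|z(0)-z^*\|<\delta/K_1$ never reaches distance $\delta$ from $z^*$. It exists for all time, and (29) gives $\int_0^\infty E\,dt<\infty$. ∎

### Proof of Theorem 2

Let $U_0=U-\alpha f(u)$, with $u^*=u^\circ$. This function is nonnegative, has bounded sublevel sets, and does not depend on $\alpha$. Choose a compact convex set $\mathcal Y\subset\mathcal D$ that contains $\hat u$, $u^\circ$, and the outputs of all states with $U_0\le\sup_{\mathcal Z}U_0$. Take $\alpha_1,\delta,K_1$ from Theorem 1 for

$$\mathcal X=\{u^*\in\mathcal C^*\mid\operatorname{dist}(u^*,\mathcal Y)\le2\}.$$

Suppose that $u\in\mathcal Y$. By (5) and (6), $c_j(u)\ge-\|\dot z\|$ for all $j$. As in Robinson's error bound [17], concavity shows that

$$y=\frac{\varepsilon_0u+\|\dot z\|\hat u}{\varepsilon_0+\|\dot z\|}\in\mathcal C\cap\mathcal Y,\qquad\|y-u\|\lesssim\|\dot z\|.\tag{30}$$

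The function $\Psi(y)=(y-u^\circ)^TF(y)$ is Lipschitz on $\mathcal Y$. It is nonnegative on $\mathcal C$ by (2), and positive on $\mathcal C\setminus\mathcal C^*$ by pseudoconvexity. From (9),

$$\dot U_0\le-\tfrac12\|\dot z\|^2+K\alpha\|\dot z\|-2\alpha\Psi(y)\le-\tfrac14\|\dot z\|^2+K^2\alpha^2-2\alpha\Psi(y).$$

Fix $0<\delta'\le\min\{1,\varepsilon_0/2\}$. By compactness, $\Psi$ has a positive lower bound on the points of $\mathcal C\cap\mathcal Y$ at distance at least $\delta'$ from $\mathcal C^*$. Hence, for all sufficiently small $\alpha$, we have $\dot U_0\le-\alpha^2$ unless

$$\|\dot z\|\le\delta'\quad\text{and}\quad\operatorname{dist}(y,\mathcal C^*)\le\delta'.\tag{31}$$

Until (31) holds, $U_0$ decreases, so the state is bounded and $u$ remains in $\mathcal Y$. Since $U_0\ge0$, (31) holds at some finite time $t_0$.

At that time, (7) and (8) give $\|\lambda\|+\|v\|\lesssim\alpha+\delta'$. Let $u^*$ be the point of $\mathcal C^*$ nearest to $y$, and let $z^*$ be an equilibrium point with output $u^*$. The same relations give $\|\lambda^*\|+\|v^*\|\lesssim\alpha$. Thus

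$$\|z(t_0)-z^*\|\lesssim\alpha+\delta'.$$

Choose first $\delta'$ and then $\alpha_0\le\alpha_1$ so that this distance is less than $\delta/K_1$.

By Theorem 1, the trajectory stays within $\delta$ of $z^*$ and $\int^\infty\|\dot z\|^2dt<\infty$. It therefore has a cluster point $z^\infty$ that is an equilibrium point. The output of $z^\infty$ is within $\delta+\delta'\le2$ of $\mathcal Y$, so it lies in $\mathcal X$. Theorem 1 shows that $z^\infty$ is Lyapunov stable, and hence $z(t)\to z^\infty$. By Lemma 1.2), the output converges to a minimizer.

Finally, suppose that $\Omega$ is bounded. Since $\dot u=2[PP_\Omega(w)+s-u]$, the distance from $u(t)$ to the compact convex set $P\Omega+s$ decays at least as fast as $\exp(-2t)$. Thus $u$ and $\dot x$ are bounded, and $\|\dot\lambda\|\le\|\lambda\|+\|g(u)\|$. Every trajectory therefore exists for all time.

Let $\mathcal Y\subset\mathcal D$ be a compact convex set containing $\hat u$, $u^\circ$, and the unit neighborhood of $P\Omega+s$ in $\mathcal D$. Every output eventually stays in $\mathcal Y$. The estimates above used only $u\in\mathcal Y$, so the resulting $\alpha_0$ does not depend on $z(0)$. ∎

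### Proof of Corollary 1

By (5) and (6), $c(u)\ge-(\dot\lambda,\frac12B^T\dot x)$. Since $z$ is bounded, averaging and concavity give $c_j(u_T)\ge-O(1/T)$ for all $j$. The construction in (30) then gives $\operatorname{dist}(u_T,\mathcal C)=O(1/T)$.

For the objective, use the notation of the proof of Theorem 1 with $z^*=\lim z(t)$. Discarding a finite initial interval changes $u_T$ by $O(1/T)$. We may therefore assume that Theorem 1 applies from time zero. By (29), both $\kappa$ and $\varphi(u)$ are integrable on $[0,\infty)$.

Averaging (22) gives $\tau(u_T)=O(1/T)$. Next apply (20) at the point $u_T$ with $y=u(t)$, and average over $t\in[0,T]$. The left side averages to zero, so $\varphi(u_T)=O(1/T)$. Finally,

$$|f(u_T)-f^*|\lesssim\varphi(u_T)+|\tau(u_T)|=O(1/T).\qquad∎$$

## REFERENCES

[1] X. Gao and L.-Z. Liao, "A novel neural network for generally constrained variational inequalities," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 28, no. 9, 2017.

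[2] O. L. Mangasarian, "Pseudo-convex functions," *SIAM J. Control*, vol. 3, 1965.

[3] X. Hu and J. Wang, "Solving pseudomonotone variational inequalities and pseudoconvex optimization problems using the projection neural network," *IEEE Trans. Neural Netw.*, vol. 17, no. 6, 2006.

[4] Q. Liu, Z. Guo, and J. Wang, "A one-layer recurrent neural network for constrained pseudoconvex optimization and its application for dynamic portfolio optimization," *Neural Netw.*, vol. 26, 2012.

[5] S. Qin, X. Yang, X. Xue, and J. Song, "A one-layer recurrent neural network for pseudoconvex optimization problems with equality and inequality constraints," *IEEE Trans. Cybern.*, vol. 47, no. 10, 2017.

[6] W. Bian, L. Ma, S. Qin, and X. Xue, "Neural network for nonsmooth pseudoconvex optimization with general convex constraints," *Neural Netw.*, vol. 101, 2018.

[7] J. Zhang, W. Pu, and Z.-Q. Luo, "On the iteration complexity of smoothed proximal ALM for nonconvex optimization problem with convex constraints," arXiv:2207.06304, 2022.

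[8] W. Pu, K. Sun, and J. Zhang, "Smoothed proximal Lagrangian method for nonlinear constrained programs," arXiv:2408.15047, 2024.

[9] B. Liu, K. Deng, Z. Wang, and Z. Wen, "A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates," arXiv:2608.19847, 2026.

[10] W. Kong, J. G. Melo, and R. D. C. Monteiro, "Iteration-complexity of a proximal augmented Lagrangian method for solving nonconvex composite optimization problems with nonlinear convex constraints," arXiv:2008.07080, 2020.

[11] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

[12] R. M. Łochowski, "A new theorem on the existence of the Riemann–Stieltjes integral and an improved version of the Loève–Young inequality," *J. Inequal. Appl.*, 2015.

[13] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

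[14] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, vol. 25, 2015.

[15] E. Stepanov and Y. Teplitskaya, "Self-contracted curves have finite length," *J. London Math. Soc.*, vol. 96, 2017.

[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[17] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, 1975.
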